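\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem*{federer}{Federer's Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\one}{\mathbf{1}}
\begin{document}
\title{Comparison Designs with Unique Euclidean Weights:\\ A Characterization of the Best-Worst Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Euclidean best-worst method fits weight ratios to one particular set of pairwise comparisons by least squares. The same nonconvex model can be written for any acyclic design of comparisons, and we determine all designs for which it is well posed. The optimal weights are unique for all pairwise distinct positive preference values if and only if every block of the design is a best-worst design, a linked pair of best-worst designs, or a complete bipartite design of rank-one type. For these designs, multiple optima arise only from an explicit symmetry, and global optimality follows from a first-order test. For every other design, the optimal weights jump across a hypersurface of data without ties. Among designs that contain the best-to-other comparisons, only unions of best-worst designs are well posed, even if all preference values are required to exceed $1$. In particular, adding a single comparison to the best-worst method destroys uniqueness within the range of the Saaty scale. Numerical examples illustrate the results.
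\end{abstract}

\section{Introduction}
Multi-Criteria Decision-Making (MCDM) usually begins by assigning weights to criteria. In methods based on pairwise comparisons, such as the AHP \cite{saaty}, the analyst makes two choices: which pairs to compare, and how to fit weights to inconsistent answers. This paper shows how the first choice decides whether a least squares fit is well posed.

The Best-Worst Method (BWM) of Rezaei \cite{rezaei15} compares the best criterion with all others, and all others with the worst. Its original, nonlinear model minimizes the largest deviation between weight ratios and preference values. Rezaei \cite{rezaei16} later gave a linear model, Brunelli and Rezaei \cite{brunelli} a multiplicative one, and Amiri and Emamat \cite{amiri} one based on goal programming. Kocak et al.\ \cite{kocak} replaced the largest deviation by the Euclidean distance.

Non-uniqueness of the weights has motivated much of this work. Wu et al.\ \cite{wu} described the optimal solutions of the nonlinear model analytically. Ratandhara and Kumar \cite{rk} showed that this description can fail outside the Saaty scale and for aggregated judgments. They gave one that is valid for every scale, and they named the Euclidean model as a case still lacking an analytical treatment. Their analysis rests on the shape of the best-worst design: each middle criterion interacts with the others only through the best-to-worst ratio. This suggests asking what the shape contributes, and whether another design would do as well.

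Least squares weighting of complete reciprocal matrices goes back to Chu et al.\ \cite{chu}. Jensen \cite{jensen} and Boz\'oki \cite{bozoki} studied its multiple solutions. F\"ul\"op \cite{fulop} proved uniqueness when no entry exceeds about $3.33$, which led F\"ul\"op et al.\ \cite{fks} to recommend a smaller scale. In matrix approximation, the theorems of Eckart and Young \cite{ey} and of Perron show that a positive matrix has a unique nearest matrix of rank one. Gillis and Glineur \cite{gg} showed that the problem is NP-hard when entries are missing.

The choice of design has its own literature, surveyed by Csat\'o and Boz\'oki \cite{cb}. For example, Tsyganok et al.\ \cite{tka} compare the best-worst design with the Top~2 design, in which the two leading criteria are compared with all others. For logarithmic least squares, Boz\'oki et al.\ \cite{bfr} proved that the weights are unique exactly when the design is connected. We know of no counterpart for the Euclidean distance. Three questions are therefore open.
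\begin{enumerate}[(i)]
\item Which designs have unique Euclidean weights, apart from ties, without a bound on the scale?
\item For which designs can a stationary point be recognized as a global optimum?
\item Can further comparisons be added to BWM without losing these properties?
\end{enumerate}

We answer all three. Theorem \ref{main} shows that (i) and (ii) lead to the same explicit list of designs. The list contains BWM and also a way of linking two best-worst questionnaires. That theorem allows all positive preference values. Theorem \ref{above} shows that the answer is unchanged for values greater than $1$ in three broad classes, including all designs that contain the best-to-other comparisons. Theorem \ref{extra} gives a negative answer to (iii). Throughout, each comparison is counted once, in the direction in which it was asked, as in BWM.

Section 2 fixes the notation and the model. Section 3 illustrates the research gap. Section 4 proves the classification and returns to the examples. Section 5 concludes.

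\section{Preliminaries}
This section introduces comparison designs and the Euclidean model on them.

\subsection{Basic Concepts and Results}
Let $C=\{1,\dots,n\}$ be the set of criteria.

\begin{definition}
A \emph{design} is a connected directed graph $G=(C,E)$ without parallel arcs or directed cycles. A \emph{Pairwise Comparison System} (PCS) on $G$ is a vector $a\in(0,\infty)^E$. Its value $a_{ij}$ on the arc $i\to j$ is the stated preference of $i$ over $j$.
\end{definition}

Paths, cycles, degrees and connectivity refer to the underlying undirected graph. A \emph{block} is a maximal $2$-connected subgraph or an arc lying on no cycle.

A \emph{tension} is a vector $\Delta\phi\in\mathbb R^E$, where $\phi\in\mathbb R^C$ and $(\Delta\phi)_{ij}=\phi_i-\phi_j$. A \emph{circulation} is a vector orthogonal to all tensions; we call its coordinates flows. A cycle with a direction of traversal gives a circulation $\chi$, equal to $1$ on its forward arcs, $-1$ on its backward arcs and $0$ elsewhere. These vectors span all circulations. The set of consistent PCSs is
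\[
X=\{x:\ x_{ij}=w_i/w_j\text{ for some }w>0\}=\Big\{x>0:\ \prod_e x_e^{\chi_e}=1\text{ for every cycle}\Big\}.
\]
Thus $x\in X$ exactly when $\log x$ is a tension. Each $x\in X$ comes from exactly one weight set with sum $1$, and $X$ is the product of the corresponding sets for the blocks. A design is \emph{graded} if it has a rank function $h$ with $h_i-h_j=1$ on every arc. Equivalently, every cycle has as many forward as backward arcs.

\begin{definition}
Two arcs of a $2$-connected block are \emph{twins} if every cycle through one of them passes through the other in the same direction. Twins $e,f$ are \emph{tied} in a PCS $a$ if $a_e=a_f$.
\end{definition}

In BWM, the arcs $b\to i$ and $i\to w$ are twins. Within a $2$-connected block, $e$ and $f$ are twins if and only if they carry equal flow in every circulation, that is, $\one_e-\one_f$ is a tension. Hence interchanging the values of twins preserves $X$. Any two arcs of a $2$-connected design lie on a common cycle. So in such a design
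\begin{equation}\label{notwin}
\text{two arcs at a criterion of degree at least $3$ are never twins.}
\end{equation}

\begin{federer}[{\cite[Theorem 4.8(6)]{federer}}]
Let $A\subseteq\mathbb R^N$ be closed, $x\in A$ and $\nu\in\mathbb R^N$. Let $\tau$ be the supremum of those $s$ for which $x$ is the unique point of $A$ nearest to $x+s\nu$. If $0<\tau<\infty$, then every neighbourhood of $x+\tau\nu$ contains a point with more than one nearest point in $A$.
\end{federer}

\subsection{The Euclidean Model}
Given a PCS $a$, consider the problem
\begin{equation}\label{model}
\min\ \|x-a\|^2=\sum_{i\to j}\Big(\frac{w_i}{w_j}-a_{ij}\Big)^2\qquad\text{subject to } x\in X.
\end{equation}
On the best-worst design this is the Euclidean BWM. The problem splits into independent problems on the blocks.

\begin{proposition}\label{exist}
Every point of the closure $\overline X$ nearest to $a$ lies in $X$. Hence the optimal solutions of \eqref{model} form a nonempty compact set.
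\end{proposition}
\begin{proof}
Let $x^k\in X$ converge to $x$, and suppose that $E_0=\{e:x_e=0\}$ is nonempty. The restrictions of tensions to $E\setminus E_0$ form a linear space, which contains the restriction of $\log x$. By adding tensions that tend to zero to $\log x^k$, we may therefore assume that $x^k=x$ outside $E_0$. For large $k$ we have $0<x^k_e<a_e$ on $E_0$, so $x^k$ is closer to $a$ than $x$ is.
\end{proof}

For $x\in X$, put $\kappa_e=x_e(a_e-x_e)$. For a tension $d$, the function $F(s)=\frac12\sum_e(x_e\exp(sd_e)-a_e)^2$ satisfies
\begin{equation}\label{deriv}
F'(0)=-\sum_e\kappa_ed_e,\qquad F''(0)=\sum_e(x_e^2-\kappa_e)d_e^2 .
\end{equation}
So $x$ is \emph{stationary} exactly when $\kappa$ is a circulation. In that case any twins $e,f$ satisfy
\begin{equation}\label{twin}
a_e+a_f=(1+\lambda)(x_e+x_f),\qquad a_e-a_f=(1-\lambda)(x_e-x_f),\qquad \lambda=\frac{\kappa_e}{x_ex_f}.
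\end{equation}
We call $x$ \emph{aligned} if $(x_e-x_f)(a_e-a_f)>0$ for all twins. If no twins are tied, every optimal solution is aligned. Indeed, the product is nonzero by \eqref{twin}, and if it were negative, interchanging $x_e$ and $x_f$ would reduce the objective.

\section{Research Gap}
Three examples show what a classification has to explain.

(i)\quad\textbf{Ties can produce multiple optima even in BWM.}

\textbf{Example 1:} Let $n=3$ and $a_{12}=a_{23}=a_{13}=5$. On $X$, the objective equals
\[
14+(x_{12}+x_{23}-5)^2+(x_{13}-6)^2 .
\]
So there are two optimal weight sets, $(6,3,1)/10$ and $(6,2,1)/9$.

(ii)\quad\textbf{A similar design can have multiple optima without ties.}

\textbf{Example 2:} The Top~2 design has the same undirected graph as BWM. Let $n=4$ and $(a_{12},a_{13},a_{14},a_{23},a_{24})=(9,12,15,8,5)$. For fixed $t=w_1/w_2$, the best choice is $x_{2j}=(ta_{1j}+a_{2j})/(1+t^2)$, and the objective becomes
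\[
(t-9)^2+\frac{(12-8t)^2+(15-5t)^2}{1+t^2}=50+\frac{(t-4)^2(t-5)^2}{1+t^2}.
\]
To four decimals, the two optimal weight sets are
\[
(0.7188,\,0.1797,\,0.0545,\,0.0470)\quad\text{and}\quad(0.7455,\,0.1491,\,0.0570,\,0.0485).
\]

(iii)\quad\textbf{Stationarity gives no general guarantee of optimality.}

\textbf{Example 3:} Apply BWM separately to the groups $\{1,2,3,4\}$ and $\{5,6,7\}$, with
\[
a_{12}=4,\quad a_{24}=5,\quad a_{13}=5,\quad a_{34}=4,\quad a_{14}=8,\qquad a_{56}=a_{67}=2,\quad a_{57}=6 .
\]
Compare the best of each group with the worst of the other, with $a_{17}=7$ and $a_{54}=2$. The weight set $(8,4,2,1,4,2,1)/22$ is stationary. Since \eqref{model} is nonconvex, this alone does not show that it is optimal.

\section{A Classification of Comparison Designs}
We first solve the model on three families of blocks. We then derive a test for non-uniqueness and show that it applies to every other block.

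A \emph{balanced square} is a cycle with two forward and two backward arcs. It is either \emph{alternating}, with arcs from $r_1,r_2$ to $s_1,s_2$, or a \emph{diamond}, with arcs $p\to v\to q$ and $p\to z\to q$.

\begin{definition}
The following blocks are called \emph{standard}.
\begin{enumerate}[(A)]
\item A \emph{best-worst block} has a direct arc $b\to w$ and paths $b\to i\to w$ through any number of middle criteria, possibly none. A \emph{reduced} best-worst block has at least two such paths and no direct arc.
\item A \emph{linked block} starts from a balanced square with forward arcs $e_0,f_0$ and backward arcs $g_1,g_2$. Each of $g_1,g_2$ is made the direct arc of a best-worst block by adding new middle criteria.
\item A \emph{rank-one block} has one of two forms. A \emph{two-level} block consists of all arcs from one set of at least two criteria to another. A \emph{two-pivot} block has two pivots and at least two other criteria, each having either arcs to both pivots or arcs from both; there are no further arcs.
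\end{enumerate}
\end{definition}

\subsection{Calculation of Weights}
\begin{proposition}\label{suff}
On a standard block, an aligned stationary point is the only optimal solution. For every PCS, any two optimal solutions differ only by interchanging the values of some tied twins.
\end{proposition}
\begin{proof}
First consider a rank-one block. Its arcs can be arranged in a matrix so that $X$ is the set of matrices $\alpha\beta^T$ with $\alpha,\beta>0$. This is clear for two levels. For pivots $1,2$, use the column $(x_{1q},x_{2q})^T$ for each criterion $q$ below them and $(x_{p2},x_{p1})^T$ for each criterion $p$ above them. If $A$ is the matrix of preferences, stationarity means $A\beta=\|\beta\|^2\alpha$ and $A^T\alpha=\|\alpha\|^2\beta$. So $\beta$ is a positive eigenvector of $A^TA$, which is unique up to scale by Perron's theorem. There is therefore only one stationary point, and it is optimal by Proposition \ref{exist}.

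For the other blocks we use a convex Lagrangian, as in trust region problems \cite{more}. Let $e_i,f_i$ be the two arcs at a middle criterion $i$. In a linked block, include the pair $e_0,f_0$. All these pairs are twins. Let $x$ be stationary, let $\lambda_i$ be the numbers in \eqref{twin}, and put
\[
R(z)=\sum_i\lambda_i\big(z_{e_i}z_{f_i}-t_i(z)\big).
\]
Here $t_i(z)$ is the coordinate of the direct arc belonging to $i$, and $t_0(z)=z_{g_1}z_{g_2}$. In a reduced block we take $t_i=0$; there the products $z_{e_i}z_{f_i}$ are all equal on $X$, and $\sum_i\lambda_i=0$ by conservation of flow at $b$.

In every case $R$ vanishes on $X$, so $(x_e\,\partial_eR(x))_e$ is a circulation. It agrees with $\kappa$ on all $e_i,f_i$, and the remaining arcs contain no cycle. Hence it equals $\kappa$, that is, $\nabla R(x)=a-x$. Let $x'\in X$ and $\xi=x'-x$. Expanding $R(x')=0$ around $x$ gives
\begin{equation}\label{cert}
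\|x'-a\|^2-\|x-a\|^2=\|\xi\|^2+2\sum_i\lambda_i\xi_{e_i}\xi_{f_i}-2\lambda_0\xi_{g_1}\xi_{g_2},
\end{equation}
where the last term occurs only in a linked block. By \eqref{twin}, $\lambda_i>-1$, and $\lambda_i<1$ if $x$ is aligned. The products in \eqref{cert} involve disjoint pairs of coordinates, so the right side is then positive definite. This proves the first statement.

Now let $a$ be arbitrary. Approximate it by PCSs without ties and pass to a limit of their optimal solutions. By Proposition \ref{exist}, this gives an optimal $x\in X$ with $-1<\lambda_i\le1$. If $x'$ is also optimal, \eqref{cert} gives $\xi_{e_i}+\xi_{f_i}=0$ for each $i$. Moreover, both terms vanish unless $\lambda_i=1$, in which case the twins are tied. It remains to show that the product of each pair is unchanged.

In a best-worst block, \eqref{cert} gives $\xi_{bw}=0$. In a reduced block some $\lambda_i\le0$, so one pair is unchanged, and hence so is the common product. In a linked block with $\lambda_0<1$ we get $\xi_{g_1}=\xi_{g_2}=0$. If $\lambda_0=1$, we get $\xi_{g_1}=\xi_{g_2}$, while $\nabla R(x)=a-x$ gives $a_{g_1}+a_{g_2}=-\sum_{i\ne0}\lambda_i$. So some middle criterion has $\lambda_i<0$. Its pair and its direct arc are unchanged, and again $\xi_{g_1}=\xi_{g_2}=0$.
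\end{proof}

\subsection{A Test for Non-Uniqueness}
A \emph{wall} is a nonempty smooth hypersurface of PCSs, each of which has pairwise distinct values and exactly two optimal solutions. Moving from a point of a wall towards either solution makes that solution the only optimum. So the weights jump at a wall.

We first show that any non-uniqueness away from tied twins produces a wall. The argument is related to the propagation of singularities studied by Albano and Cannarsa \cite{ac}.

\begin{proposition}\label{wall}
Let $G$ be $2$-connected, and let $V$ be an open ball of PCSs without tied twins. If some PCS in $V$ has more than one optimal solution, then $V$ contains a wall.
\end{proposition}
\begin{proof}
\emph{Step 1: if $X$ contains a circle, it contains its centre $c$.} Each coordinate on the circle is a positive trigonometric polynomial of degree at most one. So it can be written as
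\[
x_e(\zeta)=c_e\,\frac{(1+z_e\zeta)(1+\bar z_e/\zeta)}{1+|z_e|^2},\qquad |\zeta|=1,
\]
with a complex number $|z_e|<1$. For any cycle, $\prod_ex_e(\zeta)^{\chi_e}=1$ holds as an identity of rational functions. For $0<|z|<1$, the order at $\zeta=-1/z$ gives $\sum_{e:z_e=z}\chi_e=0$. Hence $\prod_e(x_e(\zeta)/c_e)^{\chi_e}=1$, and so $c\in X$.

\emph{Step 2: a smooth piece.} Let $\mathcal M\subseteq V$ be the set of PCSs with more than one optimal solution, and let $\delta(a)$ be the optimal value. Both are semialgebraic. By stratification \cite[Chapter 9]{bcr}, we can shrink $V$ so that $\mathcal M$ is a nonempty smooth submanifold on which $\delta$ is smooth. Fix $a\in\mathcal M$, with normal space $N$ and optimal set $O$.

For $x\in O$, the function $a'\mapsto\|a'-x\|^2-\delta(a')$ on $\mathcal M$ has a minimum at $a$. So the tangential component of $a-x$ does not depend on $x$. The space $L$ spanned by the differences of points of $O$ therefore lies in $N$, and $\dim L\ge1$.

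For small $\varepsilon>0$ and every unit vector $u\in N$, the PCS $a+\varepsilon u$ is not in $\mathcal M$. Its unique optimal solution $\pi_\varepsilon(u)$ is continuous in $u$ and approaches $O$ uniformly as $\varepsilon\to0$. Adding the optimality inequalities at $a$ and at $a+\varepsilon u$ gives
\begin{equation}\label{mono}
u\cdot\pi_\varepsilon(u)\ge u\cdot x\qquad\text{for all }x\in O .
\end{equation}

\emph{Step 3: $\dim L=1$.} Suppose that $\dim L\ge2$. Let $o$ be a relative interior point of the convex hull of $O$, and let $P$ be the orthogonal projection onto $L$. By \eqref{mono}, $u\cdot P(\pi_\varepsilon(u)-o)>0$ for all unit vectors $u\in L$. After normalization, $u\mapsto P(\pi_\varepsilon(u)-o)$ is thus homotopic to the identity of the unit sphere of $L$, and so it is onto. Letting $\varepsilon\to0$, we find that every ray from $o$ in $o+L$ meets $O$.

Each such ray meets the sphere $\|x-a\|^2=\delta(a)$ only once. So $O$ is the whole section of this sphere by $o+L$, and it contains a circle. By Step 1 the centre of that circle lies in $X$. It is strictly closer to $a$, a contradiction.

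\emph{Step 4: the wall.} Now $O=\{x,x'\}$. By \eqref{mono}, $\pi_\varepsilon$ takes values near both points. So the unit sphere of $N$ is disconnected, and $\mathcal M$ is a hypersurface with normal $x-x'$ at $a$. This holds for every $a\in\mathcal M$.

Suppose that an open piece of $\mathcal M$ lies in a hyperplane $a_e=a_f$. On that piece $x-x'$ is a multiple of $\one_e-\one_f$. As $x$ and $x'$ are equidistant from $a$, they differ by interchanging the coordinates $e$ and $f$. Then $\log x-\log x'$ is a nonzero multiple of $\one_e-\one_f$, so $e,f$ are tied twins, which is excluded. Each of these finitely many hyperplanes therefore meets $\mathcal M$ in a closed nowhere dense set. The rest of $\mathcal M$ is a wall.
\end{proof}

\begin{definition}
A \emph{negative triple} $(y,\kappa,d)$ consists of $y\in X$, a circulation $\kappa$ and a tension $d$ with
\[
\kappa_e\ge-y_e\ \text{ for all }e,\qquad Q:=\sum_e(y_e-\kappa_e)d_e^2<0 .
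\]
It is a \emph{witness} if, in addition,
\begin{equation}\label{cap}
\kappa_e\le\sqrt{y_ey_f}\qquad\text{for all twins }e,f .
\end{equation}
\end{definition}

\begin{proposition}\label{test}
If a $2$-connected design has a witness, then it has a wall, and some PCS has an aligned stationary point that is not optimal.
\end{proposition}
\begin{proof}
Multiplying $\kappa$ by a number slightly below $1$ makes all the inequalities strict. After a small change of $y$ within $X$, twins have different values of $y$. Put $x=\sqrt y\in X$ and
\begin{equation}\label{ray}
a_e(s)=x_e+s\kappa_e/x_e,\qquad 0\le s\le1 .
\end{equation}
Each $a(s)$ is positive, and $x$ is stationary for it. By \eqref{twin} and \eqref{cap}, $x$ is aligned with $a(s)$, so no twins are tied. By \eqref{deriv}, $x$ is not optimal for $a(1)$.

Near $x$, the set $\overline X$ is a smooth manifold, and the segment \eqref{ray} is normal to it. So $x$ is the unique optimum for small $s$. The number $\tau$ in Federer's Theorem thus satisfies $0<\tau\le1$. That theorem and Propositions \ref{exist} and \ref{wall} give a wall in every neighbourhood of $a(\tau)$.
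\end{proof}

\subsection{Designs without a Witness}
It remains to show that every non-standard block has a witness. Reversing all arcs changes neither $X$ nor the tensions and circulations, and it preserves the class of standard blocks. We use this symmetry freely.

Let $N^-(v)$ and $N^+(v)$ be the sets of in-neighbours and out-neighbours of $v$, and let $N(v)$ be their union. Call $v$ a \emph{junction} if both sets are nonempty and $v$ has degree at least $3$. A \emph{bypass} of $v$ is a path in $G-v$ from $N^-(v)$ to $N^+(v)$ with no interior vertex in $N(v)$.

\begin{proposition}\label{junction}
Let $G$ be $2$-connected and without a witness, and let $v$ be a junction. Then every bypass has the form $p\to z\to q$ with $p\in N^-(v)$ and $q\in N^+(v)$. The set $Z$ of these vertices $z$ is nonempty and has the following properties.
\begin{enumerate}
\item If $z\in Z$, then $N^-(z)\subseteq N^-(v)$ and $N^+(z)\subseteq N^+(v)$. Equality holds if $z$ has degree at least $3$.
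\item No two vertices of $Z$ have a common neighbour.
\end{enumerate}
\end{proposition}
\begin{proof}
Consider a bypass from $p$ to $q$. Let $E_+$ be the set of its arcs directed towards $q$, and let $E_-$ be the rest. Since $G$ is acyclic, $E_+\ne\emptyset$. We seek $K>0$ and values with $y_{pv}=y_{vq}=K/2$ and $y_e\ge2K$ on the bypass, subject to
\[
(K/2)^2=\prod_{e\in E_+}y_e\Big/\prod_{e\in E_-}y_e .
\]
This is possible for any $K$ if $E_-\ne\emptyset$. If $E_-=\emptyset$, it is possible for large $K$ when $|E_+|=1$, and for small $K$ when $|E_+|\ge3$.

In these cases, extend the values to $y\in X$. The other neighbours of $v$ are off the bypass, so their weights can be chosen to make $y$ arbitrarily small on the other arcs at $v$. Send flow $K$ along $p\to v\to q$ and back along the bypass, and take $d=\Delta\one_v$. Then $Q$ is arbitrarily close to $-K$. By \eqref{notwin}, twins on this cycle have $y_ey_f\ge K^2$. So we have a witness, a contradiction. The only remaining form is $p\to z\to q$. A bypass exists because $G-v$ is connected.

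Suppose that $z\in Z$ has a neighbour outside $N(v)$. Join that neighbour to $N(v)$ by a shortest path in $G-z$. Together with $z$ and one of $p,q$, this path gives a bypass of length at least $3$, which is impossible. So $N(z)\subseteq N(v)$. Every arc at $z$ then lies on a bypass, which fixes its direction. If $z$ has degree at least $3$, it is a junction with bypass $p\to v\to q$, and the reverse inclusions follow.

Finally, suppose that distinct $z,z'\in Z$ have a common neighbour, say $p\in N^-(v)$. Choose out-neighbours $q$ of $z$ and $q'$ of $z'$, possibly equal. Give $v,p,z,z',q,q'$ equal weights, and make $y$ small on the other arcs at $v$. Send one unit along $p\to v\to q$ and back through $z$, and one along $p\to v\to q'$ and back through $z'$. For $d=\Delta\one_v$, the value $Q$ is at most $3-4$ plus an arbitrarily small term. Only arcs at $v$ have positive flow, so \eqref{cap} holds by \eqref{notwin}. This is again a witness.
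\end{proof}

\begin{proposition}\label{small}
Each of the following designs has a witness:
\begin{enumerate}
\item a cycle with at least three arcs in the same direction;
\item two balanced squares sharing one arc and no further vertex;
\item a graded design consisting of an alternating square and two further vertices, one joined to $r_1,r_2$ and the other to $s_1,s_2$.
\end{enumerate}
\end{proposition}
\begin{proof}
1. Let there be at least three forward arcs, and take $\kappa=\chi$. Put $y=2/3$ on one forward arc and $y=3/2$ on the others. Their product exceeds $1$, so the backward arcs can be given a common value greater than $1$ with $y\in X$. Put $d=2$ on the first arc, $d=-1$ on two other forward arcs, and $d=0$ elsewhere. Then \eqref{cap} holds and $Q=-\frac43+1<0$.

2. Traverse both squares so that the common arc $e$ is forward, and let $e_1,e_2$ be the other forward arcs. Take $y=1$ and $\kappa=\chi_1+\chi_2$. Put $d_e=1$, $d_{e_1}=d_{e_2}=-1$ and $d=0$ elsewhere. Then $Q=-1$. Only $e$ has flow greater than $1$, and twins carry equal flow, so \eqref{cap} holds.

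3. Each further vertex has two incoming or two outgoing arcs. Arrange the arcs as in the proof of Proposition \ref{suff}. Then $X$ is the set of positive $3\times3$ matrices of rank one with the last entry omitted. Tensions have entries $\alpha_i+\beta_j$, and circulations have zero row and column sums. Take $y=1$ and
\[
\kappa=\begin{pmatrix}2&-1&-1\\-1&0&1\\-1&1&*\end{pmatrix},\qquad
d=\begin{pmatrix}4&1&1\\1&-2&-2\\1&-2&*\end{pmatrix}.
\]
Then $Q=-16+8+4<0$, and \eqref{cap} holds as in the previous case.
\end{proof}

\begin{proposition}\label{structure}
Let $G$ be $2$-connected and without a witness. Then the following statements hold.
\begin{enumerate}
\item Every negative triple on a $2$-connected induced subgraph $H$ extends to a negative triple on $G$ with zero flow outside $H$.
\item $G$ is standard.
\end{enumerate}
\end{proposition}
\begin{proof}
We prove both statements together by induction on $n$.

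\emph{Step 1: removable vertices.} Call $u$ \emph{removable} if it has at most one in-neighbour or at most one out-neighbour. A negative triple $(y,\kappa,\Delta\phi)$ on $G-u$ then extends to $G$. In the first case, give $u$ the value of $\phi$ at its in-neighbour, if there is one, and a very small weight. Put zero flow on the new arcs. Their contribution to $Q$ is arbitrarily small. The second case is symmetric. A negative triple on one block of $G-u$ also extends, by taking $y=1$ and $\kappa=d=0$ on the other blocks.

An extension by zero flow takes witnesses to witnesses. Indeed, twins of $G$ with positive flow both lie in the subgraph, and they are twins there. So if $u$ is removable, the $2$-connected blocks of $G-u$ have no witness, and the induction hypothesis applies to them.

\emph{Step 2: every junction $v$ has $|Z|=1$.} Suppose that $|Z|\ge2$. By Proposition \ref{junction}, all vertices of $Z$ have degree $2$, and no component of $G-v-Z$ meets both $N^-(v)$ and $N^+(v)$. Since $G-v$ is connected, some component $U$ is adjacent to two vertices $z,z'\in Z$. By symmetry, assume that their neighbours $p,p'$ in $U$ lie in $N^-(v)$. These neighbours are distinct. Let $q$ be the out-neighbour of $z$.

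The diamond on $p,v,q,z$, a path from $p$ to $p'$ in $U$, and the arc $p'\to v$ lie in one block of $G-z'$. This block is standard by Step 1. In it, $v$ is a junction with a bypass through a vertex of degree $2$. Among standard blocks, this occurs only in a linked block built on a diamond, with $v$ the common end of $g_1$ and $g_2$. There $p\to v$ is a direct arc, and every other in-neighbour of $v$ is one of its middle criteria. Hence $p\to p'$. Exchanging $z$ and $z'$ gives $p'\to p$, a contradiction.

\emph{Step 3: proof of statement 1.} Let $H\ne G$. It suffices to find a removable vertex $u$ outside $H$, since we can then apply induction to the block of $G-u$ containing $H$. Take $v\notin H$. If $v$ is not removable, it is a junction, and $Z=\{z\}$.

Let $U^-$ and $U^+$ be components of $G-v-z$ that meet $N^-(v)$ and $N^+(v)$ respectively. By Proposition \ref{junction} they are distinct, no arc enters $U^-$, and no arc leaves $U^+$. So $U^-$ contains a source of $G$ and $U^+$ contains a sink, and both are removable. The graph $H-z$ is connected, so it misses one of the two components.

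\emph{Step 4: triangles.} Every triangle has the form $b\to m\to w$, $b\to w$. Its \emph{tip} $m$ has degree $2$, since otherwise $b\to w$ would be a bypass of length one. Neither $b$ nor $w$ is a tip. Deleting all tips leaves an induced triangle-free graph $G_0$, which is a single arc or is $2$-connected. In the first case $G$ is a best-worst block. Assume the second case.

\emph{Step 5: $G_0$ is graded and complete bipartite.} By statement 1, no design of Proposition \ref{small} is an induced subgraph of $G$. So all induced cycles of $G_0$ are balanced squares. Induced cycles span the circulations, so $G_0$ is graded, and hence bipartite.

A $6$-cycle of $G_0$ has three possible chords. Cases 1 and 2 of Proposition \ref{small} show that at least two are present. If exactly two are present, its vertices induce a square with two further vertices, each joined to one pair of opposite corners. By case 3, the square is a diamond $p\to v\to q$, $p\to z\to q$. Then $v$ is a junction, and the further vertex joined to $p,q$ gives a second element of $Z$. This contradicts Step 2. So every $6$-cycle has all three chords.

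By induction on length, every cycle induces a complete bipartite graph. To see this, split a cycle of length at least $8$ along a chord $\{u,v\}$ into two shorter cycles. Let $s$ and $t$ be vertices other than $u,v$, one in each shorter cycle, with $s$ on the side of $u$ and $t$ on the side of $v$. Choose $t'\ne v$ on the side of $v$ in the cycle of $s$, and $s'\ne u$ on the side of $u$ in the cycle of $t$. Then $s,t',u,t,s',v$ is a $6$-cycle, so $s$ and $t$ are adjacent. Any two vertices of $G_0$ lie on a common cycle, so $G_0$ is complete bipartite.

\emph{Step 6: the case without tips.} If two vertices on one side have different ranks, all vertices on the other side have the rank between them. So one side $D$ has constant rank. If the other side also has constant rank, $G$ is a two-level block. Otherwise it has vertices both above and below $D$. If $|D|=2$, then $G$ is a two-pivot block. If $|D|\ge3$, Step 2 shows that no vertex of $D$ is a junction, so $G$ is a reduced best-worst block.

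\emph{Step 7: the case with tips.} Let $m$ be a tip over the arc $g_1=(b\to w)$. Choose a square of $G_0$ with backward arcs $g_1,g_2$ and forward arcs $e_0,f_0$. On the subgraph induced by this square and $m$, put
\[
y_{bm}=y_{mw}=y_{g_2}=\tfrac14,\qquad y_{g_1}=\tfrac1{16},\qquad y_{e_0}=y_{f_0}=\tfrac18 .
\]
Send flow $\frac14$ forward through $e_0,f_0$ and backward through $g_2$ and the two arcs at $m$. With $d=\one_{e_0}-\one_{f_0}$ we get a negative triple. Its extension to $G$ is not a witness, so $e_0$ and $f_0$ are twins in $G$.

Suppose that $G_0$ has a vertex outside the square. If the square is alternating, replacing one end of $f_0$ by that vertex gives a cycle through $e_0$ that misses $f_0$. This is impossible. If it is a diamond, then $e_0,f_0$ form a path $p\to z\to q$, and $z$ has degree $2$ by \eqref{notwin}. So $\{p,q\}$ is one side of $G_0$. The common end of $g_1,g_2$ is adjacent to $m$ and is therefore a junction. The extra vertex gives $|Z|\ge2$, contrary to Step 2.

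Thus $G_0$ is the square. A tip over $e_0$ or $f_0$ would give a cycle through only one of these twins. So all tips lie over $g_1$ or $g_2$, and $G$ is a linked block.
\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
For any design $G$, the following statements are equivalent.
\begin{enumerate}
\item Every PCS with pairwise distinct values has a unique optimal weight set.
\item For every PCS, any two optimal solutions differ only by interchanging the values of some tied twins.
\item For every PCS, every aligned stationary point is globally optimal.
\item Every block of $G$ is a best-worst block (possibly reduced), a linked block or a rank-one block.
\end{enumerate}
If these statements fail, some block of $G$ has a wall.
\end{theorem}
\begin{proof}
Problem \eqref{model} splits over the blocks. So Proposition \ref{suff} shows that 4 implies 2 and 3, and clearly 2 implies 1. If 4 fails, some $2$-connected block has a witness by Proposition \ref{structure}. By Proposition \ref{test}, that block has a wall and violates 3. Give all arcs of the other blocks new, pairwise distinct values, and take optimal solutions there. This shows that 1 and 3 fail for $G$.
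\end{proof}

\begin{corollary}
Every PCS on $G$, with or without ties, has a unique optimal weight set if and only if every block is a single arc or a rank-one block.
\end{corollary}
\begin{proof}
These blocks have only one stationary point. Every other standard block contains a triangle, or is a reduced block with at least three middle criteria. Apply the first construction in the proof of Proposition \ref{junction} at a tip, or the last one at a middle criterion. This gives a negative triple, because the degree assumption was used there only for \eqref{cap}. After shrinking $\kappa$ slightly, Federer's Theorem applied to \eqref{ray} gives a PCS with several optimal solutions. Non-standard blocks are excluded by Theorem \ref{main}.
\end{proof}

\subsection{Preference Values Greater than One}
In BWM every arc points from the preferred criterion, so its value is at least $1$. The positive results above cover such data. We now show that the negative results persist in three classes. The first includes all $3$-edge-connected designs.

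\begin{theorem}\label{above}
A $2$-connected design has a wall on which all values exceed $1$ in each of the following cases:
\begin{enumerate}
\item it has no twins and is not standard;
\item it is graded and is not standard;
\item some criterion $b$ has arcs to all the others, and the design is not a best-worst block.
\end{enumerate}
\end{theorem}
\begin{proof}
By the proof of Proposition \ref{test}, it suffices to find a witness for which all values at both ends of the segment \eqref{ray} exceed $1$.

If the design is graded, $X$ is invariant under multiplication by positive numbers. Take a witness with strict inequalities and multiply $y$ and $\kappa$ by a large $K$. The segment is multiplied by $\sqrt K$. This proves case 2.

In case 1 we may now assume that the design is not graded. Let $\rho>1$ be the largest ratio of forward to backward arcs over all cycles, attained by $\chi$. As in Minty \cite{minty}, there is $h$ with $1\le h_i-h_j\le\rho$ on all arcs, because this system of difference constraints has no negative cycle. On the extremal cycle, $\Delta h$ must equal $1$ on forward arcs and $\rho$ on backward arcs.

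Let $i_0$ be the tail of a forward arc, and let $S=\{i:h_i-h_{i_0}\in\rho\mathbb Z\}$. This forward arc joins $S$ to its complement, and no backward arc of the cycle does. There is $k<\rho$ such that $\Delta h<k$ on all arcs between $S$ and its complement. For large $K$, the triple $y=K^{\Delta h}$, $\kappa=K^k\chi$, $d=\Delta\one_S$ is a witness of the required kind.

In case 3, suppose that every $i\ne b$ with an outgoing arc has degree $2$. Then the connected graph $G-b$ is a star directed to its centre, and $G$ is a best-worst block. So there is an arc $i\to j$ with $i$ a junction. Let $h=2$ at $b$, $h=0$ at $j$ and its descendants, and $h=1$ elsewhere. Perturb $h$ slightly so that it decreases strictly along all arcs. Take $y=K^{\Delta h}$ and $d=\Delta\one_i$, and send flow $K^{3/2}$ along $b\to i\to j$ and back through $b\to j$. For large $K$ this is a witness of the required kind, with \eqref{cap} following from \eqref{notwin}.
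\end{proof}

Case 3 characterizes BWM. Suppose that a design contains the best-to-other comparisons. Then its weights are unique for all pairwise distinct values greater than $1$ if and only if it is a union of best-worst blocks sharing only the best criterion. For extensions of BWM itself, failure occurs on a small scale and with $a_{bw}$ as the largest value.

\begin{theorem}\label{extra}
Let a design $G$ be obtained from the best-worst design by adding arcs between middle criteria. Let $S$ be the vertex set of a connected component of the added arcs, let $r=|S|\ge2$, and let $M>2+2\sqrt{r+1}$. Then $G$ has a wall on which $1<a_e<a_{bw}<M$ for every arc $e$ other than $b\to w$.
\end{theorem}
\begin{proof}
Choose $\sigma$ slightly greater than $1+\sqrt{r+1}$, so that $2\sigma<\sigma^2-r<M$. Choose $\mu>1$ with $(1+\mu)\sigma<\sigma^2-r\mu$. Let $x\in X$ come from $w_b=\sigma^2$, $w_w=1$ and middle weights very close to $\sigma$. Choose these so that the values $x_e$ are distinct and greater than $1$.

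For each $i\in S$, send flow $\mu\sigma^2$ along $b\to i\to w$ and back through $b\to w$. With $y=x^2$ and $d=\Delta\one_S$, the value $Q$ is close to $2r\sigma^2(1-\mu)<0$. Also $\kappa_{bw}=-r\mu\sigma^2>-y_{bw}$. A twin of $b\to i$ could only be $i\to w$, and conversely. By \eqref{notwin}, this is impossible for $i\in S$. So we have a witness with strict inequalities.

On the segment \eqref{ray}, $a(s)-x$ is the gradient at $x$ of $s\mu\sum_{i\in S}(z_{bi}z_{iw}-z_{bw})$. This polynomial vanishes on $X$, so \eqref{cert} holds with $\lambda_i=s\mu$ for $i\in S$ and all other multipliers zero. Hence $x$ is the unique optimum while $s\mu<1$, and $\lambda=\tau\mu$ lies in $[1,\mu]$.

At $a(\tau)$ we have $a_{bw}=\sigma^2-r\lambda<M$. Every other value exceeds $1$ and is close to $1$, $\sigma$ or $(1+\lambda)\sigma$, so it is less than $a_{bw}$. These inequalities hold in a neighbourhood of $a(\tau)$, and that neighbourhood contains a wall.
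\end{proof}

For one added comparison, any $M>2+2\sqrt3\approx5.46$ suffices, for every $n\ge4$. For $n\le13$, every proper extension of BWM has a wall with real values in the Saaty range $[1,9]$.

\subsection{Numerical Examples}
We return to the examples of Section 3.

\textbf{Example 1:} The design is a best-worst block with tied twins. The solutions $(x_{12},x_{23},x_{13})=(2,3,6)$ and $(3,2,6)$ have $\lambda=1$. They differ by interchanging the twins, which is the only ambiguity that Theorem \ref{main} permits.

\textbf{Example 2:} Criterion $2$ is a junction with the bypass $1\to3$ of length one. So the design has a witness and is not standard. By Theorem \ref{above}, the Top~2 design has a wall with values greater than $1$ for every $n\ge4$. The same is true of the design that compares all pairs in ranked order.

\textbf{Example 3:} The design is a linked block. The multipliers at the middle criteria $2,3,6$ are $\frac12,\frac12,0$, and the two cross comparisons have $\lambda_0=-\frac14$. All lie in $(-1,1)$. By \eqref{cert}, $(8,4,2,1,4,2,1)/22$ is the only optimal weight set, and the optimal value is $19$.

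\section{Conclusions and Future Directions}
We have determined all acyclic comparison designs whose Euclidean weights are unique for positive data without ties. They are assembled from best-worst, linked and rank-one blocks. On these designs, stationarity and a comparison of twin values certify a global optimum, on any scale and for individual or aggregated judgments. Every other design has a block with a wall. This gives a mathematical reason for the shape of BWM: once the best-to-other comparisons have been asked, it is the only $2$-connected design that keeps the least squares problem well posed.

Two questions remain. The first is the complete list when all values are at least $1$, for designs outside Theorem \ref{above}. That list is longer. For instance, add one path of length two parallel to an arc of a $2\times3$ two-level block. Its multiplier shifts one matrix entry by less than $1$, so Perron's theorem still applies. The second question is which designs are well posed for distances other than the Euclidean one.

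\begin{thebibliography}{99}
\bibitem{ac} P. Albano, P. Cannarsa, Structural properties of singularities of semiconcave functions, Ann. Scuola Norm. Sup. Pisa Cl. Sci. 28 (1999) 719--740.
\bibitem{amiri} M. Amiri, M.S.M.M. Emamat, A goal programming model for BWM, Informatica 31 (2020) 21--34.
\bibitem{bcr} J. Bochnak, M. Coste, M.-F. Roy, Real Algebraic Geometry, Springer, 1998.
\bibitem{bozoki} S. Boz\'oki, Solution of the least squares method problem of pairwise comparison matrices, Cent. Eur. J. Oper. Res. 16 (2008) 345--358.
\bibitem{bfr} S. Boz\'oki, J. F\"ul\"op, L. R\'onyai, On optimal completion of incomplete pairwise comparison matrices, Math. Comput. Modelling 52 (2010) 318--333.
\bibitem{brunelli} M. Brunelli, J. Rezaei, A multiplicative best-worst method for multi-criteria decision making, Oper. Res. Lett. 47 (2019) 12--15.
\bibitem{chu} A.T.W. Chu, R.E. Kalaba, K. Spingarn, A comparison of two methods for determining the weights of belonging to fuzzy sets, J. Optim. Theory Appl. 27 (1979) 531--538.\bibitem{cb} L. Csat\'o, S. Boz\'oki, Incomplete pairwise comparison matrices and their applications, arXiv:2603.26552 (2026).
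\bibitem{ey} C. Eckart, G. Young, The approximation of one matrix by another of lower rank, Psychometrika 1 (1936) 211--218.
\bibitem{federer} H. Federer, Curvature measures, Trans. Amer. Math. Soc. 93 (1959) 418--491.
\bibitem{fulop} J. F\"ul\"op, A method for approximating pairwise comparison matrices by consistent matrices, J. Global Optim. 42 (2008) 423--442.
\bibitem{fks} J. F\"ul\"op, W.W. Koczkodaj, S.J. Szarek, A different perspective on a scale for pairwise comparisons (2010), arXiv:1508.01191.
\bibitem{gg} N. Gillis, F. Glineur, Low-rank matrix approximation with weights or missing data is NP-hard, SIAM J. Matrix Anal. Appl. 32 (2011) 1149--1165.
\bibitem{jensen} R.E. Jensen, An alternative scaling method for priorities in hierarchical structures, J. Math. Psych. 28 (1984) 317--332.
\bibitem{kocak} H. Kocak, A. Caglar, G.Z. Oztas, Euclidean best-worst method and its application, Int. J. Inf. Technol. Decis. Mak. 17 (2018) 1587--1605.
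\bibitem{minty} G.J. Minty, A theorem on $n$-coloring the points of a linear graph, Amer. Math. Monthly 69 (1962) 623--624.
\bibitem{more} J.J. Mor\'e, Generalizations of the trust region problem, Optim. Methods Softw. 2 (1993) 189--209.
\bibitem{rk} H.M. Ratandhara, M. Kumar, A generalized analytical framework for the nonlinear best-worst method, arXiv:2508.06048 (2025).
\bibitem{rezaei15} J. Rezaei, Best-worst multi-criteria decision-making method, Omega 53 (2015) 49--57.
\bibitem{rezaei16} J. Rezaei, Best-worst multi-criteria decision-making method: Some properties and a linear model, Omega 64 (2016) 126--130.
\bibitem{saaty} T.L. Saaty, A scaling method for priorities in hierarchical structures, J. Math. Psych. 15 (1977) 234--281.
\bibitem{tka} V. Tsyganok, S. Kadenko, O. Andriichuk, Stability of ranking-dependent pair-wise comparison patterns in the analytic hierarchy process, arXiv:2608.05958 (2026).
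\bibitem{wu} Q. Wu, X. Liu, L. Zhou, J. Qin, J. Rezaei, An analytical framework for the best-worst method, Omega 123 (2024) 102974.
\end{thebibliography}
\end{document}
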